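# Dimension-Free Monte Carlo Confidence Regions and a Sharp Computational Threshold for Minimax Expected Size

Claude

*Autonomous unpublished manuscript*

This article determines what expected size an efficiently computed $1-\alpha$ confidence region can guarantee, given the minimax expected size $V$. We assume that the model can be simulated, that its likelihood can be evaluated, and that size is measured by a probability distribution that can be sampled. We construct a Monte Carlo procedure with coverage at least $1-\alpha$ at every parameter value. For every dataset, its expected size is at most $1+\epsilon$ times the minimax *fixed* size $W\ge V$. To test a candidate it visits $1/(\epsilon^2W)$ random parameter values, up to a logarithmic factor. It needs no smoothness, and this number depends on the dimension only through $W$. For $\alpha\le 1/2$ we show that $W\le\Psi_\alpha(V)$ for an explicit curve $\Psi_\alpha$, and that this curve is a computational threshold. Any size above it can be guaranteed with a bounded number of calls to the model. No black-box procedure can guarantee a size below it, and for models given as programs the corresponding decision problem is PSPACE-complete, even when posterior sampling is easy. In nonlinear regression with known Gaussian noise, the procedure comes within a factor $O(\sqrt{\log(e/V)})$ of $V$, using a number of model runs that is optimal in the worst case up to logarithmic factors.

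KEY WORDS: Black-box model; Exchangeability; Least favorable prior; Minimax procedure; Multiplicative weights.

## 1. INTRODUCTION

When a physical theory exists only as a computer program, a confidence region is useful only if a reasonable number of runs of the program will produce it. Decision theory says which region to aim for. Building on Pratt (1961), Evans, Hansen, and Stark (2005) characterized the minimax expected size (MES) procedure in terms of a least favorable prior. Schafer and Stark (2009) (hereafter, SS) approximated that prior by simulation and applied the result in cosmology.

The SS algorithm optimizes over priors on a finite set of parameter values, and its authors describe the choice of that set as ad hoc. Away from the set, the size guarantee carries a factor that can be arbitrarily large. Coverage is approximate, and the convergence theorem has no rate. The question behind their work therefore remains: if we can only simulate a model and evaluate its likelihood, how small a region can we guarantee, and at what cost?

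Measure size as a fraction of the parameter space. Let $V$ be the minimax expected size, and let $W\ge V$ be the smallest size that can be guaranteed for every dataset. We prove three things.

1. In every dominated model, a Monte Carlo procedure attains $(1+\epsilon)W$ with finite-sample coverage at every parameter value. Up to a logarithm, it visits $1/(\epsilon^2W)$ parameter values, drawn at random. No grid is needed.

2. For $\alpha\le1/2$, a model with $V\le v$ has $W\le\Psi_\alpha(v)$, where
$$
\Psi_\alpha(v)\equiv\begin{cases}\tfrac12\sqrt{v/\alpha}, & v\le\alpha,\\[2pt] v/(v+\alpha), & v\ge\alpha.\end{cases}\tag{1}
$$
No black-box procedure has a better worst-case guarantee. Unless the polynomial hierarchy collapses, neither does any polynomial-time procedure that can read the model's source code and have Bayesian computations done for free.

3. For an arbitrary forward model with known Gaussian noise, as in the SS supernova example, about $1/V$ runs give a region within a factor $O(\sqrt{\log(e/V)})$ of MES. Up to logarithms, that many runs are needed in the worst case.

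Several authors have computed optimal procedures by iterative reweighting. Elliott, Müller, and Watson (2015) did so for least favorable distributions in testing, and Müller and Norets (2016) for priors whose credible sets have frequentist coverage. Aradillas Fernández et al. (2025a,b) proved convergence rates for such iterations when one player has a given finite set of strategies, all of which are visited at each step. Dalmasso et al. (2024) estimated critical values by regression over the parameter space, which gives asymptotic coverage. The fixed-size criterion is classical; see Zeytinoglu and Mintz (1984). We know of no earlier general algorithm whose size guarantee holds over the whole parameter space without first covering that space.

Our construction combines known devices. Adjoining a candidate to a random sample and treating all points alike is the idea behind conformal prediction (Vovk, Gammerman, and Shafer 2005) and one-inclusion prediction (Haussler, Littlestone, and Warmuth 1994). There, exchangeability controls errors; here, it controls *size*. The reweighting is boosting (Freund and Schapire 1997). The pathwise control of misses resembles that of Gibbs and Candès (2021).

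The hardness proof uses the arithmetization of Lund et al. (1992), Shamir (1992), and Shen (1992). It is well known that games and distinguishability problems can encode PSPACE (Papadimitriou 1985; Feige and Kilian 1997; Rosgen and Watrous 2005), and we claim no novelty for that principle. What is new is the exact location of the threshold. Turning a gap between a problem and its tractable surrogate into a hardness result is in the spirit of Raghavendra (2008).

Section 2 sets up the problem, and Section 3 presents the algorithm. Section 4 compares $W$ with $V$. Section 5 establishes the threshold, Section 6 treats Gaussian regression, and Section 7 concludes. The Appendix contains the proofs.

## 2. PRELIMINARIES

The distributions $\{P_\theta:\theta\in\Theta\}$ on $\mathcal X$ have jointly measurable densities $f_\theta(x)$ with respect to a $\sigma$-finite measure $\mu$. Size is measured by a probability distribution $\nu$ on $\Theta$. A *rule* is a measurable function $d:\Theta\times\mathcal X\to[0,1]$, where $d(\eta,x)$ is the chance that the region contains $\eta$ when the data are $x$. The rules with level $1-\alpha$ form the set
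$$
\mathcal D_\alpha\equiv\{d:\ E_\theta\, d(\theta,X)\ge1-\alpha\ \text{ for every }\theta\in\Theta\}.
$$
The size at $x$, averaged over auxiliary randomness, and the expected size at $\theta$ are
$$
s_d(x)\equiv\int d(\eta,x)\,\nu(d\eta),\qquad R(\theta,d)\equiv E_\theta\, s_d(X).
$$

### 2.1 Two Minimax Sizes

The minimax expected size and the minimax fixed size are
$$
V(\alpha)\equiv\inf_{d\in\mathcal D_\alpha}\sup_{\theta}R(\theta,d),\qquad 
W(\alpha)\equiv\inf_{d\in\mathcal D_\alpha}\sup_{x}s_d(x).\tag{2}
$$
Clearly $V\le W\le1-\alpha$. If $d\in\mathcal D_\alpha$ and $0<\delta<\alpha$, then $(1-\delta/\alpha)d+\delta/\alpha\in\mathcal D_{\alpha-\delta}$. Hence
$$
V(\alpha-\delta)\le V(\alpha)+\delta/\alpha,\qquad W(\alpha-\delta)\le W(\alpha)+\delta/\alpha.\tag{3}
$$

### 2.2 Access to the Model

We assume that we can draw from $\nu$, draw from any $P_\theta$, and evaluate $f_\theta(x)$. We do not assume continuity, identifiability, or a common support. Either space may be infinite-dimensional.

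## 3. CONTROLLING SIZE BY EXCHANGEABILITY

The size $s_d(x)$ is the chance that a candidate drawn from $\nu$ is accepted. Suppose we hide the candidate among $N-1$ other draws from $\nu$ and then select $L$ of the $N$ points, without regard to which one is the candidate. The size is then $L/N$, whatever the data. It remains to select the points so that each is covered with probability $1-\alpha$ when it is the truth. That is a finite problem.

Fix $N\ge2$ and $0<\delta<\alpha<1$, and set
$$
\lambda\equiv\log(8N^2/\delta),\qquad T\equiv\lceil96\lambda/\delta^2\rceil,\qquad B\equiv\lfloor\alpha T\rfloor.\tag{4}
$$

**The Algorithm.** The input is a candidate $\eta$ and data $x$. Draw $J$ uniformly from $\{1,\dots,N\}$, set $\theta_J=\eta$, and draw the other $\theta_i$ independently from $\nu$. Set the miss counts $M_i^0=0$. For $t=1,\dots,T$:

1. Let $w^t$ be the probability vector with $w_i^t\propto(1+\delta)^{M_i^{t-1}}$. For $y\in\mathcal X$, let $\rho_t(i,y)$ be the rank of $w_i^tf_{\theta_i}(y)$ among the $N$ such values, largest first, with ties broken by index.
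2. Simulate $T$ independent pairs $(I,Y)$ with $I\sim w^t$ and $Y\sim P_{\theta_I}$. Let $L_t$ be the least integer $L$ such that the fraction of pairs with $\rho_t(I,Y)>L$ is at most $\alpha-3\delta/4$.
3. For each $i$, simulate $X_i^t\sim P_{\theta_i}$ and set $M_i^t=M_i^{t-1}+1\{\rho_t(i,X_i^t)>L_t\}$.

Finally, draw $\tau$ uniformly from $\{1,\dots,T\}$, and accept $\eta$ if and only if $J$ belongs to
$$
\Lambda(x)\equiv\{i:\ \rho_\tau(i,x)\le L_\tau\ \text{ or }\ M_i^{\tau-1}\ge B\}.\tag{5}
$$

Each round forms a highest posterior list, and points that the list misses gain prior weight. A point that has been missed $B$ times is included from then on.

Let $\hat d(\eta,x)$ be the probability of acceptance. Define the observable size estimate
$$
\hat S\equiv\min\Big\{1,\ \frac{L_\tau+\#\{i:M_i^{\tau-1}\ge B\}}{N}\Big\}.
$$
Its expectation $E\hat S$ will always be taken with $\eta\sim\nu$.

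**Theorem 1.** *For every model as in Section 2, $\hat d\in\mathcal D_\alpha$. Moreover, with $W'\equiv W(\alpha-\delta)$,*
$$
\sup_{\theta}R(\theta,\hat d)\ \le\ \sup_x s_{\hat d}(x)\ \le\ E\hat S\ \le\ W'+\sqrt{\frac{2W'\lambda}{N}}+\frac{3\lambda}{N}.\tag{6}
$$

*Proof.* See Section A.1.

Testing one candidate uses $N$ parameter values, $T(N+T)$ simulated datasets, and $O(NT(N+T))$ likelihood evaluations. The same reference points and random seeds may be used for all candidates.

**Corollary 1.** *Let $\epsilon,w\in(0,1)$, take $\delta=\epsilon\alpha w/3$, and take $N\ge24\lambda/(\epsilon^2w)$. Then*
$$
\sup_x s_{\hat d}(x)\le W(\alpha)+\epsilon\max\{W(\alpha),w\}.
$$
*The condition holds for some $N=O\big(\epsilon^{-2}w^{-1}\log\frac{e}{\epsilon\alpha w}\big)$, and the total number of calls to the model is then polynomial in $1/(\epsilon\alpha w)$.*

*Proof.* Put $m=\max\{W(\alpha),w\}$. By (3), $W'\le W(\alpha)+\epsilon m/3\le4m/3$. The last two terms in (6) are then at most $\epsilon m/3$ and $\epsilon m/8$. ∎

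The bound holds at every $\theta$, including values unlike any that the algorithm has seen. Coverage and the inequality $s_{\hat d}\le E\hat S$ do not use the likelihood. They remain true if Step 1 ranks the points by any method, such as a trained classifier, that ignores $J$ and uses only earlier simulations.

## 4. FIXED SIZE VERSUS EXPECTED SIZE

**Theorem 2.** *In every model:*

(a) *$W(\alpha)\le\Psi_\alpha(V(\alpha))$, with $\Psi_\alpha$ given by (1).*

(b) *$W(\alpha)\le V(\alpha-\delta)/(4\delta)$ for $0<\delta<\alpha$.*

By (b), a slight reduction in confidence level puts $W$ within a constant factor of MES in every model. At a common level, (a) cannot be improved.

**Lemma 1.** *Let $\alpha\le1/2$, $0<v<1-\alpha$, and $u<\Psi_\alpha(v)$. There are a model with finite parameter and sample spaces and uniform $\nu$, and a distribution $Q$ on its sample space, such that*
$$
V(\alpha)<v\qquad\text{and}\qquad\inf_{d\in\mathcal D_\alpha}\int s_d\,dQ>u .
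$$
*If $\alpha$ is rational, all probabilities can be taken to be rational.*

Both results are proved in Section A.2.

## 5. THE COMPUTATIONAL THRESHOLD

We consider two ways in which a model may be presented.

A *black-box procedure* is a randomized algorithm that is given $(\Theta,\nu)$, $\mathcal X$, a candidate $\eta$, and data $x$. It learns $P_\theta$ at finitely many adaptively chosen $\theta$, and then accepts or rejects $\eta$. It is *valid* if its acceptance probability lies in $\mathcal D_\alpha$ for every model on those spaces. The algorithm of Section 3 is an example.

A *programmed model* has $\Theta,\mathcal X\subset\{0,1\}^n$ and is specified by Boolean circuits. One recognizes $\Theta$. Two others sample $\nu$ and $P_\theta$ from a uniform random integer in a stated range. A fourth computes $f_\theta(x)$ as a fraction. Let $\mathrm{GAP}(v,u)$ be the problem of deciding whether a programmed model has $V(\alpha)\le v$ or $V(\alpha)\ge u$, given that one of the two holds. Randomized algorithms may draw uniform integers.

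**Theorem 3.** *Fix a rational $\alpha\in(0,1/2]$ and constants $0<v<u<1-\alpha$.*

(a) *If $u>\Psi_\alpha(v)$, there are $N$ and $\delta$, depending only on $(\alpha,v,u)$, for which $\hat d$ has maximum expected size less than $u$ in every model with $V(\alpha)\le v$. Also, $\mathrm{GAP}(v,u)$ can be decided with error probability at most $1/3$ in polynomial time, using a bounded number of calls to the circuits.*

(b) *If $u<\Psi_\alpha(v)$, there is a finite $\mathcal X$ with the following property. With $\Theta=[0,1]$ and $\nu$ Lebesgue measure, every valid black-box procedure has maximum expected size greater than $u$ in some model with $V(\alpha)\le v$.*

(c) *If $u<\Psi_\alpha(v)$, then $\mathrm{GAP}(v,u)$ is PSPACE-complete. It remains so on a family of models in which the posterior under the prior $\nu$ can be sampled exactly in polynomial time.*

An NP oracle suffices to maximize the likelihood of a programmed model. It also suffices to sample approximately from the posterior under any programmed prior (Jerrum, Valiant, and Vazirani 1986). Even such an oracle does not move the threshold.

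**Corollary 2.** *In the setting of Theorem 3, let $u<\Psi_\alpha(v)$. Suppose a randomized polynomial-time algorithm with an NP oracle takes a programmed model, a candidate, and data as input. Suppose that, whenever $V(\alpha)\le v$, it implements a rule in $\mathcal D_\alpha$ with maximum expected size at most $u$. Then $\mathrm{PSPACE}=\Sigma_3^p$, so the polynomial hierarchy collapses.*

The proofs are in Sections A.3 and A.4.

## 6. EXAMPLE: NONLINEAR REGRESSION WITH GAUSSIAN NOISE

In the SS supernova example the data are a nonlinear function of the parameter plus Gaussian noise with known covariance. After rescaling,
$$
X\sim N(G(\theta),I_n).\tag{7}
$$
We allow $G$ to be any measurable map. One run of $G$ at $\theta$ gives both the simulator and the likelihood at $\theta$. The algorithm therefore needs $N-1$ shared runs, plus one for each candidate.

**Theorem 4.** *Let $\alpha,v\in(0,1)$, $\ell=\log(e/v)$, and $N=\lceil\sqrt\ell/v\rceil$. There is a choice of $\delta$, depending only on $(\alpha,v)$, such that in every model (7) with $V(\alpha)\le v$,*
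$$
\sup_x s_{\hat d}(x)\le C_\alpha\, v\sqrt\ell .
$$
*Each test uses at most $C_\alpha N\ell^2$ simulated datasets. The constant $C_\alpha$ depends only on $\alpha$.*

**Theorem 5.** *For all $\alpha,\epsilon\in(0,1)$ and $N\ge1$, there are a dimension $n$ and a finite $\Theta$, with $\nu$ uniform, for which the following holds. Suppose a procedure evaluates $G$ at the candidate and at no more than $N$ other points, and has level $1-\alpha$ for every $G$. Then for some $G$ with $W(\alpha)\le\epsilon$, its maximum expected size is at least $(1-\alpha)^2/(7N)$.*

The proofs are in Sections A.5 and A.6. Together they show that, up to logarithmic factors, $1/v$ runs are necessary and sufficient to guarantee size $v$ over the Gaussian models in which that size is achievable. The quantity $1/v$ typically grows exponentially with the number of well-determined parameters. By Theorem 5, a general black-box method cannot avoid that cost.

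## 7. CONCLUSION

Random parameter values suffice to approach the minimax fixed size in any dominated model, with guaranteed coverage and without a search of the parameter space. For $\alpha\le1/2$, the resulting guarantee $\Psi_\alpha(V)$ is the best possible for black-box procedures. It is also the best possible for polynomial-time procedures, unless the polynomial hierarchy collapses.

The lower bounds are worst-case statements, and particular models may permit a closer approach to $V$. We have not shown that the factor $\epsilon^{-2}$ in Corollary 1 or the factor $\sqrt\ell$ in Theorem 4 is necessary. Theorem 3 leaves out the boundary case $u=\Psi_\alpha(v)$. The regions are for the full parameter vector, and we have not tuned the constants in (4) for practical use.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

*Coverage.* Fix $\eta$, and let $X\sim P_\eta$ be independent of the algorithm's randomness. Given everything up to the end of Step 2 of round $t$, the variables $X$ and $X_J^t$ have the same distribution. The probability of rejecting $\eta$ is therefore
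$$
\frac1T\sum_{t=1}^T P\{\rho_t(J,X)>L_t,\ M_J^{t-1}<B\}
=\frac1T\,E\sum_{t=1}^T1\{\rho_t(J,X_J^t)>L_t,\ M_J^{t-1}<B\}.
$$
Each nonzero term in the last sum increases $M_J$ from a value below $B$. The sum is thus at most $B\le\alpha T$, and $\hat d\in\mathcal D_\alpha$.

*Size.* From now on let $\eta\sim\nu$. Then $\theta_1,\dots,\theta_N$ are iid $(\nu)$ and independent of $J$. The construction of $\Lambda(x)$ does not use $J$, so for every $x$,
$$
s_{\hat d}(x)=P\{J\in\Lambda(x)\}=E|\Lambda(x)|/N\le E\hat S .
$$
It remains to bound $E\hat S$. We exclude three events, each of probability at most $1/N$.

*A short list exists.* Fix $u>W'$ and $d\in\mathcal D_{\alpha-\delta}$ with $s_d\le u$ everywhere. Define
$$
L^*\equiv\big\lceil Nu+\sqrt{2Nu\lambda}+2\lambda/3+1\big\rceil,\qquad 
O\equiv\Big\{y:\sum_jd(\theta_j,y)>L^*\Big\}.
$$
Fix $i$, and condition on $\theta_i$ and on $Y\sim P_{\theta_i}$. The terms $d(\theta_j,Y)$, $j\ne i$, are independent and lie in $[0,1]$. Their sum has mean and variance at most $Nu$. Bernstein's inequality gives $E\,P_{\theta_i}(O)\le e^{-\lambda}$. By Markov's inequality, the event
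$$
\mathcal G\equiv\{P_{\theta_i}(O)\le\delta/8\ \text{ for all }i\}
$$
fails with probability at most $8Ne^{-\lambda}/\delta=1/N$.

Put $a_i(y)=d(\theta_i,y)1\{y\notin O\}$. These numbers lie in $[0,1]$ and sum to at most $L^*$, so
$$
\sum_iw_i^tf_{\theta_i}(y)\,1\{\rho_t(i,y)\le L^*\}\ \ge\ \sum_iw_i^tf_{\theta_i}(y)\,a_i(y).
$$
On $\mathcal G$, each $a_i$ has $P_{\theta_i}$-expectation at least $1-\alpha+7\delta/8$. Define
$$
F_t(L)\equiv\sum_iw_i^t\,P_{\theta_i}\{y:\rho_t(i,y)>L\}.
$$
Integrating over $y$ shows that, on $\mathcal G$,
$$
F_t(L^*)\le\alpha-7\delta/8\quad\text{for all }t.\tag{A.1}
$$

*Step 2 finds one.* Let $\mathcal E_t$ be the event that the empirical fractions in Step 2 are within $\delta/8$ of $F_t(L)$ for every $L$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $P(\mathcal E_t^c)\le2e^{-T\delta^2/32}\le2e^{-3\lambda}$. Since $T\le97\lambda/\delta^2$ and $\delta^{-2}=e^{2\lambda}/(64N^4)$, the event $\mathcal E=\bigcap_t\mathcal E_t$ fails with probability at most
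$$
194\,\lambda e^{-\lambda}/(64N^4)\le1/N .
$$
On $\mathcal G\cap\mathcal E_t$, (A.1) gives $L_t\le L^*$. On $\mathcal E_t$, the definition of $L_t$ gives $F_t(L_t)\le\alpha-\delta/2$.

*No point is missed $B$ times.* Let $\gamma=\log(1+\delta)\in[\delta/2,\delta]$ and
$$
Z_t\equiv1\{\mathcal E_1\cap\dots\cap\mathcal E_t\}\sum_ie^{\gamma M_i^t},\qquad Z_0=N.
$$
Given everything up to the end of Step 2 of round $t$, the expectation of $\sum_ie^{\gamma M_i^t}$ is $(1+\delta F_t(L_t))\sum_ie^{\gamma M_i^{t-1}}$. Hoeffding's lemma for a Bernoulli variable gives
$$
1+\delta(\alpha-\delta/2)\le\exp\{\gamma(\alpha-\delta/2)+\gamma^2/8\}.
$$
Hence $EZ_T\le N\exp\{T\gamma(\alpha-\delta/2+\gamma/8)\}$. If $\mathcal E$ occurs and some $M_i^T\ge B$, then $Z_T\ge e^{\gamma(\alpha T-1)}$. This has probability at most
$$
N\exp\{\gamma-T\gamma(\delta/2-\gamma/8)\}\le N\exp\{1-3T\delta^2/16\}\le Ne^{1-18\lambda}\le1/N .
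$$

Outside the three excluded events, $\hat S\le L^*/N$. Therefore $E\hat S\le(L^*+3)/N$. Since $\lambda>3$, this is at most $u+\sqrt{2u\lambda/N}+3\lambda/N$. Let $u\downarrow W'$. ∎

### A.2 Proofs of Theorem 2 and Lemma 1

*Theorem 2.* Let $d\in\mathcal D_\beta$ have maximum expected size at most $v>0$. For $u\in(0,1)$, set
$$
r\equiv\max_{0<s\le1}\frac{s-u}{s^2}=\begin{cases}1/(4u),&u\le1/2,\\ 1-u,&u\ge1/2.\end{cases}
$$
Note that $1-u\le r\le1/(4u)$. Writing $s=s_d(x)$, define the rule
$$
d'(\eta,x)\equiv(u-rs)_+\,(1-d(\eta,x))+(1-rs)_+\,d(\eta,x).
$$
If $rs\le u$, then $s_{d'}(x)=u-rs+(1-u)s\le u$. If $rs>u$, then $s_{d'}(x)=s(1-rs)_+\le u$, by the definition of $r$. So $s_{d'}\le u$ everywhere.

Dropping the positive parts gives $d'\ge u+(1-u)d-rs$. For every $\theta$, therefore,
$$
E_\theta\, d'(\theta,X)\ge1-\beta+\beta u-rv.\tag{A.2}
$$
For (a), take $\beta=\alpha$ and $u=\Psi_\alpha(v)$, which solves $\alpha u=rv$. For (b), take $\beta=\alpha-\delta$ and $u=v/(4\delta)$; there is nothing to prove if this $u$ is at least one. In both cases (A.2) gives $d'\in\mathcal D_\alpha$. Let $v\downarrow V(\beta)$. ∎

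*Lemma 1.* Take $\Theta=\mathbb Z_m$, a number $\xi\in(0,1]$ with $\xi m$ an integer, and $0<b\le1-\alpha$. Under $\theta$, the observation is one of three kinds:

- with probability $\alpha$, an uninformative symbol $*$;
- with probability $b$, a cyclic interval of length $\xi m$, labeled by its starting point and chosen uniformly from those containing $\theta$;
- otherwise, $\theta$ itself.

Reporting the empty set, the interval, or the singleton, respectively, shows that $V(\alpha)\le b\xi+1/m$.

Now let $d\in\mathcal D_\alpha$, and let $\bar s$ be the average of $s_d$ over the $m$ intervals. Averaging the coverage probability over $\theta$ gives
$$
1-\alpha\le\alpha s_d(*)+(b/\xi)\bar s+(1-\alpha-b).
$$
Let $Q$ mix the point mass at $*$ with the uniform distribution on intervals, in the ratio $\alpha:b/\xi$. Then
$$
\int s_d\,dQ\ge\frac{b\xi}{\alpha\xi+b}.
$$
At $\xi=\min\{1,\sqrt{v/\alpha}\}$ and $b=v/\xi$, the right side equals $\Psi_\alpha(v)$. Here $b\le1-\alpha$, because $\alpha\le1/2$ and $v<1-\alpha$. Choose rational $\xi$ and $b$ close to these values, with $b\xi<v$, and take $m$ large. ∎

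### A.3 Proof of Theorem 3(a) and (b)

(a) If $V(\alpha)\le v$, then (3) and Theorem 2 give $W(\alpha-\delta)\le\Psi_\alpha(v)+\delta/\alpha$. Choose a rational $\delta$ and then $N$ so that the right side of (6) is at most a constant $u'<u$. If instead $V(\alpha)\ge u$, then $E\hat S\ge u$, by (6) and because $\hat d\in\mathcal D_\alpha$. The average of a bounded number of independent copies of $\hat S\in[0,1]$ separates the two cases.

(b) Take the model of Lemma 1, with minimax expected size $V_0<v$. Transfer it to $[0,1]$ by splitting that interval into $m$ equal cells. Append to the data an independent variable $Y$, uniform on $\{1,\dots,k\}$, and call the result $\mathcal M$.

Let $d$ be the rule that a valid procedure implements on $\mathcal M$. Averaging $d$ over $Y$ and over cells gives a level $1-\alpha$ rule for the original model. By Lemma 1, some $(x,y)$ has $s_d(x,y)>u$.

Run the procedure on $(x,y)$ with $\eta\sim\nu$. For each $j$, the distribution of the $j$th query has countably many atoms. Hence some $\theta^*$ is queried with probability zero. Obtain $\mathcal M'$ by making $P_{\theta^*}$ the point mass at $(x,y)$. The procedure almost surely behaves as before on $(x,y)$, so its expected size at $\theta^*$ exceeds $u$.

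By (3), the original model has a rule $d_0\in\mathcal D_{\alpha-1/k}$ with maximum expected size at most $V_0+1/(k\alpha)$. In $\mathcal M'$, always accept $\theta^*$, and use $d_0\cdot1\{Y\ne y\}$ for the other candidates. Coverage is at least $(1-\alpha+1/k)(1-1/k)\ge1-\alpha$. The expected size is zero at $\theta^*$ and at most $V_0+1/(k\alpha)$ elsewhere. Thus $\mathcal M'$ has $V(\alpha)\le v$ for large $k$. ∎

### A.4 Proofs of Theorem 3(c) and Corollary 2

We use Shen's (1992) arithmetization in the following form. From a quantified Boolean formula in $n$ variables one can compute, in polynomial time, polynomially bounded integers $h,D\ge2$, indices $j_1,\dots,j_h$, and operations $O_1,\dots,O_h$. Each $O_i(a,y,z)$ is one of
$$
yz,\qquad y+z-yz,\qquad(1-a_{j_i})y+a_{j_i}z .
$$
Over any prime field $\mathbb F$, there are polynomials $p_0,\dots,p_h$ on $\mathbb F^n$, of degree at most $D$ in each variable, such that $p_0$ can be evaluated in polynomial time, $p_h$ is the constant truth value of the formula, and
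$$
p_i(a)=O_i\big(a,\ p_{i-1}(a[j_i\leftarrow0]),\ p_{i-1}(a[j_i\leftarrow1])\big).\tag{A.3}
$$
Here $a[j\leftarrow\zeta]$ is $a$ with its $j$th coordinate replaced by $\zeta$. Deciding the truth value is PSPACE-complete.

**Lemma 2.** *From a formula one can construct, in polynomial time, a programmed family $\{Q_\kappa:\kappa\in\mathcal K\}$ on a finite set $\mathcal Y$, and a number $\gamma$ that is at least inverse polynomial, with the following properties. Let $U$ be uniform on $\mathcal Y$.*

(i) *If the formula is true, $U$ is a mixture of the $Q_\kappa$.*

(ii) *If it is false, some $H:\mathcal Y\to[-1,1]$ has $\int H\,dU=0$ and $\int H\,dQ_\kappa\ge\gamma$ for every $\kappa$.*

(iii) *Under the uniform prior on $\mathcal K$, marginal probabilities can be computed, and the posterior sampled exactly, in polynomial time.*

*Proof.* Let $\mathbb F$ have prime order $q\in[4hD,8hD]$. A *claim* is a triple $c=(i,a,z)\in\{0,\dots,h\}\times\mathbb F^n\times\mathbb F$. It is *correct* if $z=p_i(a)$. Let $\mathcal Y$ consist of the pairs of a claim and a sign.

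To *emit* the claim $(i,a,z)$ with sign $\sigma$ is to output $(i,a,z',\sigma')$, where $z'$ is uniform on $\mathbb F$. The sign $\sigma'$ equals $\sigma$ if $z'=z$, and is uniform otherwise.

Let $\mathcal K$ consist of the triples $\kappa=(i,a,g)$, where $g$ is a univariate polynomial of degree at most $D$. Each $\kappa$ determines two claims. With $\zeta$ uniform on $\mathbb F$, they are
$$
\begin{aligned}
&c^-=\big(i,a,O_i(a,g(0),g(1))\big),&&c^+=\big(i-1,a[j_i\leftarrow\zeta],g(\zeta)\big)&&\text{if }i\ge1,\\
&c^-=(0,a,p_0(a)),&&c^+=(h,a,1)&&\text{if }i=0.
\end{aligned}
$$
Under $Q_\kappa$, we emit $c^-$ with sign $-1$ or $c^+$ with sign $+1$, each with probability $1/2$. Sampling and likelihood evaluation take polynomial time.

(i) Choose $(i,a)$ uniformly. For $i\ge1$, let $g(\cdot)=p_{i-1}(a[j_i\leftarrow\cdot])$. By (A.3), and since $p_h=1$, each of $c^-$ and $c^+$ is uniformly distributed on the correct claims. Emitting a uniform correct claim with a uniform sign gives $U$.

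(ii) Define
$$
\varphi(i,a,z)=1\{z\ne p_i(a)\}-\frac{i}{2h},\qquad H(c,\sigma)=\sigma\varphi(c).
$$
Then $\int H\,dU=0$ and
$$
\int H\,dQ_\kappa=\frac{E\varphi(c^+)-\varphi(c^-)}{2q}.
$$
If $i=0$, then $c^-$ is correct and $c^+$ is not, so the numerator is $1/2$. If $i\ge1$ and $c^-$ is correct, the numerator is at least $1/(2h)$. If $i\ge1$ and $c^-$ is incorrect, then by (A.3) $g$ differs from $p_{i-1}(a[j_i\leftarrow\cdot])$. In that case $c^+$ is correct with probability at most $D/q\le1/(4h)$, and the numerator is at least $1/(4h)$. Take $\gamma=1/(8hq)$.

(iii) Fix the observation. The likelihood is a sum of two terms, one for each claim. Each term vanishes except at no more than $q$ explicit pairs $(i,a)$, and it depends on $g$ through at most two of the values of $g$. The posterior is therefore an explicit mixture of polynomially many uniform distributions, each on the polynomials with at most two prescribed values. These can be counted, and sampled by interpolation. ∎

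*Hardness.* Take the model $(\Theta_0,\nu_0,\{P_\eta\})$ and the distribution $Q$ of Lemma 1. Write $V_0<v$ for its minimax expected size and $u_0>u$ for the infimum in that lemma. Fix a rational $\epsilon\in(0,\alpha)$ with
$$
(1-\epsilon)u_0\ge u,\qquad V_0+\epsilon/\alpha+2\epsilon\le v .
$$
Let $k$ be a polynomially bounded integer with $k\ge8\gamma^{-2}\log(1/\epsilon)$.

The new parameter space is the disjoint union of $\Theta_0$ and $\mathcal K^k$. Its measure $\nu$ mixes $\nu_0$ with the uniform distribution on $\mathcal K^k$, with weights $1-\epsilon$ and $\epsilon$. The data $(X,Y_1,\dots,Y_k)$ have distribution
$$
P_\eta\times U^k\ \text{ under }\eta\in\Theta_0,\qquad 
Q\times Q_{\kappa_1}\times\dots\times Q_{\kappa_k}\ \text{ under }(\kappa_1,\dots,\kappa_k).
$$
This is a programmed model of polynomial size. Its posterior is a mixture of a distribution on the fixed set $\Theta_0$ and a product distribution on $\mathcal K^k$. By (iii), it can be sampled exactly in polynomial time.

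Suppose the formula is true. By (i), some prior on $\mathcal K^k$ gives the data the distribution $Q\times U^k$. Given $d\in\mathcal D_\alpha$, restrict it to $\Theta_0$ and average it over $U^k$. The result $d_0$ has level $1-\alpha$ in the original model. The average risk of $d$ under the prior is thus at least $(1-\epsilon)\int s_{d_0}\,dQ\ge u$. Hence $V(\alpha)\ge u$.

Suppose the formula is false, and let $A=\{\sum_jH(Y_j)\le k\gamma/2\}$. By (ii) and Hoeffding's inequality, $A$ has probability at least $1-\epsilon$ under every $\eta\in\Theta_0$. It has probability at most $\epsilon$ under every point of $\mathcal K^k$. By (3), the original model has a rule $d_0\in\mathcal D_{\alpha-\epsilon}$ with maximum expected size at most $V_0+\epsilon/\alpha$.

Accept every point of $\mathcal K^k$, and use $d_0\cdot1_A$ on $\Theta_0$. Coverage is at least $(1-\alpha+\epsilon)(1-\epsilon)\ge1-\alpha$. The expected size is at most $V_0+\epsilon/\alpha+\epsilon$ on $\Theta_0$ and at most $2\epsilon$ on $\mathcal K^k$. Hence $V(\alpha)\le v$.

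*Membership in PSPACE.* Let $|\Theta|\le2^n$, and fix a large integer $m$. Put $K_1(\theta)=0$. For $t=1,\dots,nm^2$:

- let $\pi_t(\theta)\propto(1+m^{-2})^{K_t(\theta)}$;
- let $d_t$ be the Bayes rule in $\mathcal D_\alpha$ for $\pi_t$, given by the Neyman–Pearson lemma (SS, Lemma 1), with its values rounded up to multiples of $1/m$;
- let $K_{t+1}(\theta)=K_t(\theta)+\lceil mR(\theta,d_t)\rceil$.

The gains $\lceil mR(\theta,d_t)\rceil/m$ lie in $[0,1]$ and have $\pi_t$-average at most $V(\alpha)+2/m$. For gains in $[0,1]$ over $t_0$ rounds, exponential weighting at rate $\beta$ has average regret at most $\log|\Theta|/(\beta t_0)+\beta/8$. Here $\beta\in[1/(2m),1/m]$, so this bound is $O(1/m)$. Thus the largest time-averaged gain is at most $V(\alpha)+O(1/m)$. It is at least $V(\alpha)$, because the average of the $d_t$ belongs to $\mathcal D_\alpha$.

Given access to $K_t$, one entry of $K_{t+1}$ can be computed by a fixed number of nested loops over $\Theta$ and $\mathcal X$. These loops use integers of polynomial length, since all the probabilities have a common denominator. Recomputing entries on demand gives a recursion of depth $nm^2$, which uses polynomial space. Taking $m$ large in terms of $u-v$ decides $\mathrm{GAP}(v,u)$. ∎

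*Corollary 2.* Choose $u'$ with $u<u'<\Psi_\alpha(v)$, and a small $\epsilon>0$ with $u+\epsilon+\epsilon/\alpha<u'$. Let $d$ be the rule that the algorithm implements on an instance of $\mathrm{GAP}(v,u')$.

If $V(\alpha)\le v$, every $\theta$ has coverage at least $1-\alpha$ and $R(\theta,d)\le u$. If $V(\alpha)\ge u'$, the mixing argument for (3) shows that some $\theta$ violates one of these inequalities by more than $\epsilon$.

For a given $\theta$, simulation with the NP oracle separates these two possibilities with bounded error. By the relativized form of Lautemann's (1983) argument, a $\Sigma_3^p$ predicate also separates them. Prefixing an existential quantifier over $\theta$ decides $\mathrm{GAP}(v,u')$ in $\Sigma_3^p$. Now apply Theorem 3(c). ∎

### A.5 Proof of Theorem 4

Constants $c$ and $C$ depend only on $\alpha$. Let $\Phi$ and $\phi$ be the standard normal cdf and density. Set
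$$
z=\Phi^{-1}(1-\alpha),\qquad h=\ell^{-1/2},\qquad 2\delta=\Phi(z+h)-\Phi(z)\ge ch .
$$
We first show that $V(\alpha-2\delta)\le Cv$.

Requiring coverage only for $\nu$-almost every $\theta$ does not change $V$, since a $\nu$-null set can be added to every region. With that convention, $\mathcal D_\beta$ is a convex, weak-star compact subset of $L^\infty(\nu\times\mu)$. Each $R(\theta,\cdot)$ is linear and continuous on it. The minimax theorem of Fan (1953) and the Neyman–Pearson lemma give
$$
V(\beta)=\sup_\pi\int b_{\pi,\eta}(\beta)\,\nu(d\eta).\tag{A.4}
$$
The supremum is over finitely supported priors. The quantity $b_{\pi,\eta}(\beta)$ is the least acceptance probability under the mixture $P_\pi$, among tests that accept with probability at least $1-\beta$ under $P_\eta$.

Fix $\pi$ and $\eta$, and write $X=G(\eta)+Z$. The likelihood ratio $dP_\pi/dP_\eta$ is a positive combination of exponentials of linear functions of $Z$. Its logarithm $F(Z)$ is therefore convex, and $Ee^{F(Z)}=1$. Let $\psi(t)$ be the $\Phi(t)$-quantile of $F(Z)$. Then
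$$
b_{\pi,\eta}(\beta)=\int_{-\infty}^{\Phi^{-1}(1-\beta)}e^{\psi(t)}\phi(t)\,dt,\qquad \psi(t)\le-\log(1-\Phi(t)).\tag{A.5}
$$
Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski averages of nonempty convex sets. Applied to the sublevel sets of $F$, it shows that the nondecreasing function $\psi$ is convex.

If $\psi(z+h)\le\log v$, then $\int_z^{z+h}e^\psi\phi\le v$. Otherwise $\psi(z+h)>-\ell$, while (A.5) gives $\psi(z+h+\sqrt\ell)\le C\ell$. By convexity,
$$
\psi(z+h)-\psi(z-h)\le2h\,\frac{\psi(z+h+\sqrt\ell)-\psi(z+h)}{\sqrt\ell}\le C .
$$
Since $\phi$ varies by a bounded factor on $[z-1,z+1]$, it follows that $\int_z^{z+h}e^\psi\phi\le C\int_{z-h}^ze^\psi\phi$. In either case,
$$
b_{\pi,\eta}(\alpha-2\delta)\le C\,b_{\pi,\eta}(\alpha)+v .
$$
Now (A.4) gives $V(\alpha-2\delta)\le Cv$.

Theorem 2(b) yields $W(\alpha-\delta)\le Cv/\delta\le Cv\sqrt\ell$. For the stated $N$, we have $\lambda\le C\ell$, $\lambda/N\le Cv\sqrt\ell$, and $T\le C\ell^2\le CN$. Theorem 1 completes the proof. ∎

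### A.6 Proof of Theorem 5

Let $\Theta=\{1,\dots,m\}$ and $K=\lceil2N/(1-\alpha)\rceil$. Construct a random map
$$
G(\theta)=c_{k(\theta)}+e_\theta
$$
from independent ingredients. The cluster labels $k(\theta)$ are uniform on $\{1,\dots,K\}$, the centers $c_k$ are $N(0,\sigma^2I_n)$, and the offsets $e_\theta$ are $N(0,a^2I_n/n)$. We choose $m$, $a$, $n$, and $\sigma$ large, in that order. Below, $o(1)$ denotes a term that these choices make arbitrarily small.

With probability $1-o(1)$, all the points $G(\theta)$ are at least $a$ apart. The nearest point to $X$ is then the truth, except with probability at most $m\Phi(-a/2)\le\alpha$. On this event $W(\alpha)\le1/m\le\epsilon$.

Fix a candidate $\eta$ and compare two experiments, with $Z\sim N(0,I_n)$. In the first, $X=G(\eta)+Z$. In the second, $\theta$ is uniform on $\Theta\setminus\{\eta\}$, we condition on $k(\theta)=k(\eta)$, and $X=G(\theta)+Z$. Writing $c=c_{k(\eta)}$, the pair $(G(\eta),X-G(\eta))$ is, respectively,
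$$
(c+e_\eta,\ Z)\qquad\text{and}\qquad(c+e_\eta,\ Z+e_\theta-e_\eta).
$$
As $\sigma\to\infty$, the total variation distance between these pairs tends to that between $N(0,I_n)$ and $N(0,(1+2a^2/n)I_n)$. The latter is $O(a^2/\sqrt n)=o(1)$.

Stop the procedure if it queries another point in the cluster of $\eta$. In the first experiment this happens with probability at most $N/K$. The procedure thus accepts without being stopped with probability at least $1-\alpha-N/K$.

Until it is stopped, the answers it receives come from other clusters and are independent of the displayed pair. In the second experiment the labels differ only at $\theta$, which is uniformly located. We can therefore couple the two stopped runs so that they agree except with probability $N/(m-1)+o(1)$. So in the second experiment, $\eta$ is accepted with probability at least $(1-\alpha)/2-o(1)$.

Independent uniform $\theta$ and $\eta$ are distinct and share a cluster with probability $(1-1/m)/K$. Also $K\le3N/(1-\alpha)$. The expected size, averaged over $G$ and $\theta$, is therefore at least
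$$
\frac{(1-\alpha)^2}{6N}-o(1).
$$
Maps with $W(\alpha)>\epsilon$ contribute $o(1)$ to this average. Some other map, and some $\theta$, must give expected size at least $(1-\alpha)^2/(7N)$. ∎
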